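\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\title{A Sharp Threshold in the Number of Responses for\\ Higher Order Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced Rank Regression (RRR) can be solved exactly, whatever the distribution of the features. Higher Order Reduced Rank Regression (HORRR) replaces the linear model by $k$ forms of degree $d$ in $m$ features, with a coefficient tensor of multilinear rank $r$. We show that the number of responses decides whether a comparable guarantee holds for HORRR. Consider noisy data from a semi-symmetric model, with $d,r,k$ fixed. If $k\ge r+1$, then for almost every core tensor a polynomial time algorithm computes the global minimizer of the HORRR objective from $m\,\mathrm{polylog}(m)$ samples. This holds under every sub-Gaussian feature distribution with bounded marginal densities. If $k\le r$, $d\ge3$ and $r$ is large, then for most Gaussian cores there are such distributions under which low-degree tests and statistical query algorithms need $m^{d/2-o(1)}$ samples, although the global minimizer is just as accurate. For Tucker models with a separate factor in each mode, the same transition in learnability occurs between $d(r-1)+1$ and $d(r-1)+2$ responses.
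\end{abstract}

\section{Introduction}

In multi-response regression, several quantities are predicted from one feature vector. Fitting them jointly pays off when they depend on the same few linear combinations of the features. The classical method built on this assumption is \emph{Reduced Rank Regression} (RRR). Its rank constraint is not convex, yet a singular value decomposition gives the optimum for every data set \cite{izenman,davies}.

Greenberg and Avron \cite{horrr} extended RRR to polynomial models. Their \emph{Higher Order Reduced Rank Regression} (HORRR) fits $k$ forms of degree $d$ in $m$ features, subject to a bound $r$ on the multilinear rank of the coefficient tensor. For fixed $d,r,k$ the model has $O(m)$ parameters, against order $m^d$ for unconstrained polynomial regression. They fit it by Riemannian optimization and prove that for $d=1$ the global solution is the only stable stationary point. For higher degrees they leave global guarantees open. The underlying question is whether the saving in parameters is available to an efficient algorithm: can HORRR be solved from about $m$ samples, without special structure in the features?

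In this paper we show that the answer changes abruptly with the number of responses. Let $k_0=r$ if the feature modes share one factor matrix, and $k_0=d(r-1)+1$ if each has its own. With $k_0+1$ responses, almost every model can be learned in polynomial time from nearly linearly many noisy samples, under an unknown feature distribution that need only have light tails and bounded marginal densities. The algorithm finds the global least squares optimum among semi-symmetric tensors of the appropriate rank. With $k_0$ responses and large $r$, a typical model requires about $m^{d/2}$ samples in two standard models of computation. Thus one additional response removes a statistical--computational gap whose size grows with the degree.

Both statements come from the geometry of the polynomial map $g$ defined by the core tensor. Above the threshold, its components satisfy an algebraic relation. Differentiating that relation with respect to the core gives identities between responses and features that are \emph{linear} in the features. These identities form the null space of a matrix of order $O(m)$, and they determine the hidden subspace. At the threshold, we prove that the real solutions of a random system $g(z)=y$ carry a positive cubature rule for the Gaussian measure, exact in degree $d-1$. The latent variables can therefore be distributed so that, given the responses, they look Gaussian to every polynomial of degree less than $d$.

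Our results concern the exponent of $m$. The constants depend on the core and are not explicit. The lower bound is a theorem about low-degree tests and statistical queries, and does not cover all polynomial time algorithms.

\subsection{Related Work}

\paragraph{Low-Rank Polynomials and Multi-Index Models.}
The closest algorithmic result is that of Chen and Meka \cite{chenmeka}. They learn a noiseless scalar polynomial of few relevant directions from nearly linearly many Gaussian samples, by a spectral start followed by local descent. We use the same two stages, with a different spectral step. For general links, sample exponents have been characterized under Gaussian features \cite{dlb,dikr} and spherically symmetric features \cite{lvm}. Spectral matrices of the shape $\sum_i\Phi(y_i)\otimes x_ix_i^\T$ are analyzed for Gaussian features in \cite{kmp}. Diakonikolas, Kane and Ma \cite{dkm} learn multi-index classifiers under log-concave features from polynomially many samples. Benign landscapes are known for exact Tucker decomposition \cite{fg}, for Gaussian multi-index models at the population level \cite{bbp}, and for overparametrized phase retrieval \cite{mcrae}. We know of no earlier threshold in the number of responses.

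\paragraph{Algebraic and Statistical Tools.}
The identities we use are known as moving surfaces in implicitization \cite{sederberg}, and they underlie the Jacobian dual criterion for birationality \cite{dhs}. Obtaining them by differentiating an eliminating polynomial is an idea of Kronecker; see \cite{gls}. Our correction for noise is adjusted least squares \cite{kukush}. Leave-one-out control of individual samples in nonconvex estimation was developed in \cite{mwcc}.

\paragraph{Lower Bounds and Random Polynomial Systems.}
Hiding a moment-matching distribution in a random subspace is the method of Diakonikolas, Kane and Stewart \cite{dks}. The passage from matched moments to lower bounds is standard \cite{fgrvx,kwb,bbhls}. Our contribution is to construct such a distribution on the fibers of a \emph{given} random polynomial map. Subag \cite{subag} showed by a second moment argument that the size of the zero set of a large random system concentrates. We also use second moments, but need a conclusion that holds for all test polynomials at once.

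\section{Preliminaries}

\subsection{Notations and Basic Definitions}

We write $|v|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$ for the spectral and Frobenius norms. A tensor $\mathcal W\in\R^{k\times m\times\cdots\times m}$ of order $d+1$ defines a homogeneous polynomial map
\[
f(x)=\mathcal W\times_2x^\T\cdots\times_{d+1}x^\T .
\]
Each such map comes from exactly one \emph{semi-symmetric} tensor, that is, one symmetric in its last $d$ modes. We let $\|f\|$ be the Frobenius norm of that tensor. The \emph{rank} of $f$ is the rank of its mode-2 unfolding. Equivalently, it is the least $s$ for which $f(x)=g(U^\T x)$ with $U\in\R^{m\times s}$. We call $g$ the \emph{link}. The standard Gaussian measure is denoted by $\gamma$.

We use basic facts on sub-Gaussian vectors, the matrix Bernstein inequality, the VC inequality and the Davis--Kahan theorem, all as in \cite{vershynin}. We also use the following results.
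\begin{itemize}
\item \emph{Hypercontractivity} \cite{janson}. A polynomial $p$ of degree $D$ in Gaussian variables satisfies $\|p\|_{L^q}\le C_Dq^{D/2}\|p\|_{L^1}$ for $q\ge1$.
\item \emph{Warren's bound} \cite{warren}. Any $M$ real polynomials of degree at most $D$ in $q\le M$ variables realize at most $(CDM/q)^q$ sign patterns.
\item \emph{The matrix Rosenthal inequality} \cite{tropp}. Let $S_l$ be independent centered matrices with at most $M\ge2$ rows and columns, and let $v=\max\{\|\sum_l\E S_lS_l^\T\|,\|\sum_l\E S_l^\T S_l\|\}$. Then
\begin{equation}\label{eq:rosenthal}
\E\Big\|\sum_lS_l\Big\|\le C\sqrt{v\log M}+C\log M\,\big(\E\max_l\|S_l\|^2\big)^{1/2}.
\end{equation}
\end{itemize}

\subsection{Low-Degree Tests and Statistical Queries}

Suppose samples $(x_i,y_i)_{i\le n}$ have either a planted law $\PP$ or a null law $\PP_0$. A \emph{test of degree $D$} is a function $T\in L^2(\PP_0)$ that is a polynomial of total degree at most $D$ in the features. It may depend arbitrarily on the responses. Its \emph{advantage} is $|\E_\PP T-\E_{\PP_0}T|/\sqrt{\mathrm{Var}_{\PP_0}T}$. Degree $O(\log m)$ is the usual proxy for polynomial time \cite{kwb}.

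A \emph{statistical query} algorithm with sample size $n$ accesses the distribution through the oracle $\mathrm{VSTAT}(n)$ \cite{fgrvx}. Given a function $\psi(x,y)\in[0,1]$ with mean $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

\section{The Response Threshold: Problem Statement}

\paragraph{Two Tucker Formats.}
Let $\cC\in\R^{k\times r\times\cdots\times r}$ be a core of order $d+1$, with $d,r\ge2$. Let $b\in\{1,d\}$ be the number of distinct factor matrices, and put
\[
s=br,\qquad k_0=b(r-1)+1 .
\]
Split $z\in\R^s$ into blocks $z^{(1)},\dots,z^{(b)}\in\R^r$. The link defined by $\cC$ is
\[
g_\cC(z)=\begin{cases}\cC\times_2z^\T\cdots\times_{d+1}z^\T,&b=1,\\ \cC\times_2z^{(1)\T}\cdots\times_{d+1}z^{(d)\T},&b=d.\end{cases}
\]
These are the semi-symmetric and the general models of \cite{horrr}.

\paragraph{Data.}
Let $U_*\in\R^{m\times s}$ have orthonormal columns, and set $g_*=g_\cC$. We observe $n$ independent copies of $(x,y)$, where
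\[
y=f_*(x)+\xi,\qquad f_*(x)=g_*(U_*^\T x).
\]
The matrix with columns $x_i$ is $X$, and $X_I$ is its submatrix with columns in $I$.

\begin{defn}
The distribution of $(x,\xi)$ is \emph{$B$-regular} if the following hold.
\begin{enumerate}
\item For every unit vector $v$, the sub-Gaussian norm $\|v^\T x\|_{\psi_2}$ is at most $B$.
\item For every $q$, the projection of $x$ on each $q$-dimensional subspace has density at most $B^q$.
\item The noise $\xi$ is centered and independent of $x$, and $\|\,|\xi|\,\|_{\psi_2}\le B$.
\end{enumerate}
\end{defn}

No symmetry, independence of coordinates or log-concavity is required. For example, any sub-Gaussian vector plus a small independent Gaussian perturbation satisfies the first two conditions.

\paragraph{Objective.}
For a ridge parameter $0\le\lambda\le m$, consider
\begin{equation}\label{eq:horrr}
\min_{\operatorname{rank}f\le s}F(f),\qquad F(f)=\frac1{2n}\Big(\sum_{i=1}^n|f(x_i)-y_i|^2+\lambda\|f\|^2\Big),
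\end{equation}
over homogeneous maps of degree $d$. For $b=1$ this is semi-symmetric HORRR of rank at most $r$. For $b=d$ it is a relaxation of general HORRR of rank $r$: symmetrizing a tensor preserves its predictions, does not increase its norm, and gives rank at most $dr$.

\paragraph{Hidden Subspace Distributions.}
For the lower bound, fix $\sigma>0$ and a distribution $\pi$ on $\R^s$. Let $\PP_U$ be the law of
\begin{equation}\label{eq:planted}
x=Uz+(I-UU^\T)x',\qquad y=g_\cC(z)+\xi,
\end{equation}
where $z\sim\pi$, $x'\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,\sigma^2I_k)$ are independent. Under the planted law, $U$ is a uniformly random orthonormal frame and the samples come from $\PP_U$. Under the null law, $y$ has the same marginal and $x\sim\mathcal N(0,I_m)$ is independent of it.

\begin{thm}\label{thm:main}
Let $\cC$ have independent standard Gaussian entries.
\begin{enumerate}
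\item[(a)] Let $k>k_0$. There are an exponent $A=A(d,r,k)$ and an algorithm such that, for almost every $\cC$ and every $B$, the following holds with some $n_0=n_0(\cC,B)$. Let the data be $B$-regular, with $n\ge n_0$ and $n\ge m\log^An$. With probability at least $1-1/n$, Problem \eqref{eq:horrr} has a unique global minimizer $\hat f$, and
\[
\|\hat f-f_*\|^2\le C(\cC,B)\,\frac{m\log n}{n}.
\]
On the same event, for any $\epsilon\in(0,1)$ the algorithm returns $f$ of rank at most $s$ with $\|f-\hat f\|\le\epsilon$. It uses at most $(nm^2+nm\log(1/\epsilon))\log^An$ arithmetic operations, and is given neither the core nor the distributions of $x$ and $\xi$.

\item[(b)] Let $k\le k_0$ and fix $d\ge3$. With probability tending to one as $r\to\infty$, uniformly in $k$, the core admits a distribution $\pi$ with the following properties. The features in \eqref{eq:planted} are isotropic, and the data are $B$-regular with $B$ independent of $m$ and $U$. Fix $\epsilon>0$, let $m\to\infty$, and let $n\le m^{d/2-\epsilon}$. Then every test of degree at most $m^{\epsilon/d}$ has advantage $o(1)$. Moreover, no algorithm making at most $\exp(m^{\epsilon/d})$ queries to $\mathrm{VSTAT}(n)$ distinguishes the planted law from the null law with constant advantage.
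\end{enumerate}
\end{thm}

\begin{rem}
Testing is no harder than learning. Evaluate the learned model on held-out samples. Under the planted law, an accurate model has mean squared error $k\sigma^2+o(1)$. Under the null law, every predictor has error at least $k\sigma^2+\operatorname{tr}\mathrm{Cov}(g_\cC(z))-o(1)$, and this trace is positive for our $\pi$. On the other hand, Eq.~\eqref{eq:consistency} below shows that solving \eqref{eq:horrr} learns $f_*$ from nearly linearly many samples for every $k$. The obstruction in (b) is therefore computational.
\end{rem}

\section{Solving HORRR above the Threshold}

\subsection{Syzygies}

Fix $t\ge1$, and let $\phi(y)\in\R^N$ list the $N=\binom{t+k-1}{t}$ monomials of degree $t$ in $y\in\R^k$. For a link $g$, let $\cA\subseteq\R^N$ be the span of the vectors $\phi(g(z))$, $z\in\R^s$.

\begin{defn}
A \emph{syzygy} of $g$ is a matrix $S\in\R^{N\times s}$ with columns in $\cA$ such that
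\[
\phi(g(z))^\T Sz=0\qquad\text{for all }z.
\]
The link is \emph{$t$-revealing} if the rows of its syzygies together span $\R^s$.
\end{defn}

This property is invariant under invertible linear changes of $z$. So it persists when linearly independent factor matrices are orthonormalized to form $U_*$. A revealing link depends on all directions:
\begin{equation}\label{eq:concise}
Dg(z)v=0\ \text{ for all }z\quad\Longrightarrow\quad v=0 .
\end{equation}
Indeed, the hypothesis gives $g(z+v)=g(z)$. Every syzygy then has $Sv\in\cA\cap\cA^\perp=\{0\}$.

\begin{lem}\label{lem:kronecker}
Suppose that
\begin{equation}\label{eq:count}
\binom{t+k-1}{k-1}>\binom{dt/b+r-1}{r-1}^{b}.
\end{equation}
Then $g_\cC$ is $t$-revealing for all $\cC$ outside a proper algebraic set. If $k>k_0$, then \eqref{eq:count} holds for all large $t$.
\end{lem}

\begin{proof}
The two sides of \eqref{eq:count} are polynomials in $t$ of degrees $k-1$ and $k_0-1$, which gives the last claim.

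Treat the entries of $\cC$ as indeterminates. Each entry of $\phi(g_\cC(z))$ is a form of degree $dt/b$ in every block of $z$, and the right side of \eqref{eq:count} is the dimension of the space of such forms. These entries are therefore linearly dependent over the field $\R(\cC)$. Clearing denominators gives a nonzero polynomial $P(\cC,y)$, homogeneous in $y$, such that
\begin{equation}\label{eq:relation}
P(\cC,g_\cC(z))=0\qquad\text{identically in }(\cC,z).
\end{equation}
Among all such polynomials choose one of least degree $t'$ in $y$, so that $1\le t'\le t$. Choose $l$ with $\partial P/\partial y_l\ne0$. By minimality,
\[
J(\cC,z)=g_{\cC,1}(z)^{t-t'}\,\frac{\partial P}{\partial y_l}(\cC,g_\cC(z))
\]
is a nonzero polynomial, where $g_{\cC,1}$ is the first component of $g_\cC$. Fix $\cC$ outside the proper algebraic set on which $J(\cC,\cdot)\equiv0$.

Let $q(z)$ be a monomial of degree $d/b$ in every block. It is the derivative of the $l$th component of $g_\cC$ with respect to some entry $c$ of $\cC$. Differentiating \eqref{eq:relation} in $c$ and multiplying by $g_{\cC,1}^{t-t'}$ gives
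\[
J(\cC,z)\,q(z)=-g_{\cC,1}(z)^{t-t'}\,\frac{\partial P}{\partial c}(\cC,g_\cC(z))=\phi(g_\cC(z))^\T v_q
\]
for some vector $v_q$, which we may take in $\cA$. Since $J(\cC,\cdot)\not\equiv0$, the vectors $v_q$ are linearly independent.

Let $z_i,z_j$ be distinct coordinates of one block, and choose two such monomials of the form $q=z_iq_0$ and $q'=z_jq_0$. Then $S=v_qe_j^\T-v_{q'}e_i^\T$ is a syzygy, because $qz_j=q'z_i$. Its rows span $e_i$ and $e_j$. As $r\ge2$, every coordinate occurs in such a pair.
\end{proof}

For the rest of this section, $g_*$ is any $t$-revealing link on $\R^s$. Let $Q$ be the orthogonal projector on $\cA^\perp$. For $S\in\R^{N\times m}$ define the form $p_S(x)=\phi(f_*(x))^\T Sx$. It has degree $dt+1$ and rank at most $s+N$.

\begin{lem}\label{lem:kernel}
The quadratic form $S\mapsto\|p_S\|^2+\|QS\|_F^2$ has kernel
\[
\mathcal S=\{S_0U_*^\T:S_0\text{ is a syzygy of }g_*\}.
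\]
Its nonzero eigenvalues are at least a constant $c>0$ independent of $m$ and $U_*$.
\end{lem}

\begin{proof}
Write $S=S_0U_*^\T+S_1$ with $S_1U_*=0$. The components of $x$ in the range of $U_*$ and in its complement vary independently. Hence $p_S\equiv0$ if and only if $\phi(g_*(z))^\T S_0z\equiv0$ and $\phi(g_*(z))^\T S_1\equiv0$. Together with $QS=0$, this says that $S_0$ is a syzygy and $S_1=0$.

The form is invariant under orthogonal maps of $\R^m$ that fix the columns of $U_*$. Such a map moves the rows of any $S$ into a fixed subspace of dimension at most $s+N$ containing those columns. The smallest nonzero eigenvalue is thus determined in bounded dimension.
\end{proof}

\begin{rem}[A closed form without noise]
Let $\xi=0$ and $n\ge\max\{Nm,\binom{s+d-1}{d}\}$. A member of a space of polynomials of dimension at most $n$ is determined by its values at $n$ generic points. So, for almost every $X$, the vectors $\phi(y_i)$ span $\cA$, and $\mathcal S$ is the solution space of the linear system
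\[
QS=0,\qquad\phi(y_i)^\T Sx_i=0\quad(i\le n).
\]
The rows of the solutions span the range of $U_*$, and linear least squares then gives $f_*$ exactly. If the components of $g_\cC$ span all the monomials $q$ in the proof of Lemma~\ref{lem:kronecker}, one can take $J=1$ and $t=1$. The system is then given by the Khatri--Rao product of the response and feature matrices.
\end{rem}

\subsection{Sampling Estimates}

Put $L=\log n$ and $\delta=L^{-A_0}$, and assume $m/n\le\delta^4$. In this section and in the appendix, $C,c>0$ may depend on $d,s,k,t,g_*,B$, and $n$ is large in terms of these. The symbol $\Lambda$ denotes a power of $L$ that may change from line to line. Its exponent depends only on $d$ and $t$. We choose $A_0$ so large that $\Lambda\sqrt\delta\to0$ for each of its finitely many occurrences. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:sampling}
Homogeneous maps $h$ of bounded degree and bounded rank satisfy
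\begin{equation}\label{eq:norms}
c\|h\|^2\le\E|h(x)|^2\le C\|h\|^2 .
\end{equation}
Moreover, the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(i)] We have $\|X\|^2\le Cn$. For all $i$ and $I$, $|U_*^\T x_i|+|\xi_i|\le C\sqrt L$ and $\|X_I\|^2\le C(m+|I|L)$.
\item[(ii)] Let $\bar x=(1,x)$. For each monomial $w$ of degree at most $2dt$, the sample mean of $w(U_*^\T x,\xi)\,\bar x\bar x^\T$ is within $\Lambda\delta^2$ of its expectation in spectral norm.
\item[(iii)] Every homogeneous map $h$ of degree $d$ and rank at most $2s$ satisfies
\[
\sum_i|h(x_i)|^2\ge cn\|h\|^2,\qquad\sum_i\xi_i^\T h(x_i)\le C\Big(mL\sum_i|h(x_i)|^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lem}

We work on this event. Suppose $f$ has rank at most $s$ and $F(f)\le F(f_*)+1/n$. Then $h=f-f_*$ satisfies $\sum_i|h(x_i)|^2\le2\sum_i\xi_i^\T h(x_i)+\lambda\|f_*\|^2+2$. By (iii),
\begin{equation}\label{eq:consistency}
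\|f-f_*\|^2\le CmL/n .
\end{equation}
This bound does not use the assumption that $g_*$ is revealing.

\subsection{The Algorithm}

Noise biases the monomials $\phi(y)$, so we correct them. For a vector $\mu=(\mu_\alpha)_{1\le|\alpha|\le2t}$ of candidate noise moments, define an operator on polynomials of degree at most $2t$ by
\[
T_\mu p=p+\sum_{1\le|\alpha|\le2t}\frac{\mu_\alpha}{\alpha!}\,\partial^\alpha p .
\]
It is unipotent, so its inverse is polynomial in $\mu$. Set $\Phi_\mu=T_\mu^{-1}(\phi\phi^\T)$, entrywise. For the true moments $\mu_*$, Taylor's formula gives $T_{\mu_*}p(v)=\E p(v+\xi)$. Hence
\begin{equation}\label{eq:unbiased}
\E[\Phi_{\mu_*}(y)\mid x]=\phi(f_*(x))\phi(f_*(x))^\T .
\end{equation}

We also clip large latent values. Let $\chi(z)=L\chi_0(z/L)$, where $\chi_0:\R^s\to\R^s$ is a fixed compactly supported $C^3$ map that commutes with orthogonal maps and is the identity on the unit ball. For $\theta=(g,U)$, with $\|\theta\|^2=\|g\|^2+\|U\|_F^2$, put $f_\theta(x)=g(U^\T x)$ and
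\[
\tilde F(\theta)=\frac1n\sum_i\ell_i(g,U^\T x_i)+\frac{\lambda}{2n}\|f_\theta\|^2,\qquad\ell_i(g,z)=\tfrac12|g(\chi(z))-y_i|^2 .
\]
Here $g$ ranges over all homogeneous maps $\R^s\to\R^k$ of degree $d$. For $V\in\R^{m\times s}$ with orthonormal columns, let $\Theta(V)$ be the affine space $\{(g,U):V^\T U=I\}$.

For each $\mu$ in a grid of mesh $\delta^2$ with coordinates in $[-L,L]$, the algorithm performs three steps.
\begin{enumerate}
\item \emph{Spectral step.} Let $\hat Q$ be the spectral projector of $\frac1n\sum_i\Phi_\mu(y_i)$ for the eigenvalues below $1/L$. Form
\[
\hat M=\frac1n\sum_i\Phi_\mu(y_i)\otimes x_ix_i^\T+\hat Q\otimes I_m .
\]
Reshape an orthonormal set of eigenvectors for its eigenvalues below $1/L$ into matrices $S_j\in\R^{N\times m}$. Let $U_0$ consist of the top $s$ eigenvectors of $\sum_jS_j^\T S_j$.
\item \emph{Recoring.} As in \cite{horrr}, refit the link by linear least squares: $g_0\in\arg\min_g\sum_i\ell_i(g,U_0^\T x_i)$.
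\item \emph{Descent.} From $(g_0,U_0)$, run $\lceil L^2\log(n/\epsilon)\rceil$ steps of gradient descent on $\tilde F$ restricted to $\Theta(U_0)$, with step size $1/L$.
\end{enumerate}
It returns the candidate with the smallest value of the original objective $F$. The grid has polylogarithmic size. Counting an eigendecomposition as cubic, the running time is as stated in Theorem~\ref{thm:main}.

\begin{lem}\label{lem:start}
For the grid point nearest to $\mu_*$, the pair $(g_0,U_0)$ is within $\Lambda\delta^2$ of $\theta_*=(g_*,U_*)$, up to an orthogonal change of the latent variables.
\end{lem}

\begin{proof}
By \eqref{eq:unbiased} and Lemma~\ref{lem:sampling}(ii), $\frac1n\sum_i\Phi_\mu(y_i)$ is within $\Lambda\delta^2$ of $\E\phi(f_*(x))\phi(f_*(x))^\T$. By \eqref{eq:norms}, this matrix has kernel $\cA^\perp$ and its other eigenvalues are at least $c$. Since $\Lambda\delta^2\ll1/L\ll c$, the Davis--Kahan theorem gives $\|\hat Q-Q\|\le\Lambda\delta^2$.

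In the same way, $\hat M$ is within $\Lambda\delta^2$ of the matrix of the form $S\mapsto\E p_S(x)^2+\|QS\|_F^2$. By \eqref{eq:norms} and Lemma~\ref{lem:kernel}, that form has kernel $\mathcal S$ and spectral gap at least $c$. The selected spectral projector is therefore within $\Lambda\delta^2$ of the projector on $\mathcal S$.

The matrix $\sum_jS_j^\T S_j$ is the sum of the $N$ diagonal $m\times m$ blocks of the selected projector. For the projector on $\mathcal S$, this sum is $U_*GU_*^\T$, where $G$ depends only on $g_*$ and is positive definite because $g_*$ is revealing. So $\|U_0O-U_*\|_F\le\Lambda\delta^2$ for some orthogonal $O$. The remaining steps are equivariant under $O$, and we take $O=I$.

Let $\psi(z)$ list the monomials of degree $d$. The map $\psi\circ\chi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, and $\frac1n\sum_i|(U_0-U_*)^\T x_i|\le\Lambda\delta^2$ by (i). With (ii), the two matrices in the normal equations of the recoring step are within $\Lambda\delta^2$ of $\E\psi(z)\psi(z)^\T\succeq cI$ and $\E\psi(z)y^\T$, where $z=U_*^\T x$. The limiting equations have the solution $g_*$. Hence $\|g_0-g_*\|\le\Lambda\delta^2$.
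\end{proof}

\subsection{Convergence to the Global Minimizer}

Let $\cB$ be the closed ball of radius $\delta$ around $\theta_*$.

\begin{lem}\label{lem:convex}
If $V$ has orthonormal columns and $\|V-U_*\|\le\delta$, then on $\cB\cap\Theta(V)$ the Hessian of $\tilde F$ restricted to $\Theta(V)$ lies between $cI$ and $CI$. Also, $\|\nabla\tilde F(\theta_*)\|\le\Lambda\delta^2$.
\end{lem}

\begin{proof}
The ridge term contributes $O(m/n)$ to the gradient and the Hessian, so we ignore it. Clipping is inactive at $\theta_*$. Since the noise is centered and independent of $x$, Lemma~\ref{lem:sampling}(ii) gives the gradient bound. It also shows that $\nabla^2\tilde F(\theta_*)$ is within $\Lambda\delta^2$ of the form
\[
H(\dot g,\dot U)=\E\big|\dot g(U_*^\T x)+Dg_*(U_*^\T x)\dot U^\T x\big|^2 .
\]
The map inside the expectation has rank at most $2s$, so \eqref{eq:norms} applies and $H\le C\|\dot\theta\|^2$. If $U_*^\T\dot U=0$, its two summands are orthogonal as tensors, and the second has norm at least $c\|\dot U\|_F$ by \eqref{eq:concise}. Then $H\ge c\|\dot\theta\|^2$. If instead $V^\T\dot U=0$, then $\|U_*^\T\dot U\|_F\le\delta\|\dot U\|_F$, and the lower bound persists with a smaller $c$.

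Now let $\theta=(g,U)\in\cB$ and $w_i=(U-U_*)^\T x_i$. For bounded $g$, the function $\ell_i$ and its derivatives of order at most three are bounded by $\Lambda$. In a unit direction $\dot\theta$, the Hessians at $\theta$ and $\theta_*$ thus differ by at most
\[
\frac\Lambda n\sum_i\min\{1,\delta+|w_i|\}\,\big(1+|\dot U^\T x_i|^2\big).
\]
Since $\sum_i|w_i|^2\le Cn\delta^2$, the set $I=\{i:|w_i|>\sqrt\delta\}$ has at most $Cn\delta$ elements. By (i), the terms outside $I$ contribute at most $\Lambda\sqrt\delta$, and those in $I$ at most $\Lambda(m+|I|L)/n\le\Lambda\delta$. Both tend to zero.
\end{proof}

The unclipped objective need not be convex on $\cB\cap\Theta(U_*)$, since $U$ can tilt toward a single sample. The next lemma shows that such tilting never helps.

\begin{lem}\label{lem:global}
With probability $1-O(n^{-2})$, the minimizer $\hat\theta=(\hat g,\hat U)$ of $\tilde F$ on $\cB\cap\Theta(U_*)$ satisfies $\|\hat\theta-\theta_*\|\le\Lambda\delta^2$ and $\max_i|\hat U^\T x_i|\le L/2$. Moreover, with $\hat f=f_{\hat\theta}$, every $f$ of rank at most $s$ with $F(f)\le F(\hat f)+1/n$ satisfies
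\begin{equation}\label{eq:growth}
F(f)\ge F(\hat f)+c\|f-\hat f\|^2 .
\end{equation}
In particular, $\hat f$ is the unique global minimizer of \eqref{eq:horrr}.
\end{lem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:convex}. Let $\theta^{(i)}=(g^{(i)},U^{(i)})$ be a measurably chosen minimizer on the same set after the $i$th term of $\tilde F$ is deleted. That term is $\Lambda\sqrt m/n$-Lipschitz in $\theta$. By strong convexity,
\[
c\|\theta^{(i)}-\hat\theta\|^2\le\tilde F(\theta^{(i)})-\tilde F(\hat\theta)\le\frac{\Lambda\sqrt m}{n}\|\theta^{(i)}-\hat\theta\| .
\]
The matrix $U^{(i)}$ is bounded and independent of $x_i$. So $|U^{(i)\T}x_i|\le C\sqrt L$ for all $i$, with probability $1-O(n^{-2})$. Consequently
\[
|\hat U^\T x_i|\le C\sqrt L+\Lambda m/n\le L/2 .
\]
It follows that $F(\hat f)=\tilde F(\hat\theta)\le\tilde F(\theta_*)=F(f_*)$.

Let $f$ be as in the statement. By \eqref{eq:consistency}, $\|f-f_*\|\le\Lambda\delta^2$. By \eqref{eq:concise}, the mode-2 unfolding of $f_*$ has $s$ singular values that are at least $c$. The unfolding of $f$ therefore has rank $s$, and its range has a basis $U$ with $U_*^\T U=I$ and $\|U-U_*\|_F\le\Lambda\delta^2$. Taking $g(z)=f(U_*z)$, we obtain $f=f_\theta$ with $\theta\in\cB\cap\Theta(U_*)$.

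Put $\Delta=\|\theta-\hat\theta\|\le2\delta$ and $I=\{i:|U^\T x_i|>L\}$. Each $i\in I$ has $|(U-\hat U)^\T x_i|\ge L/2$. By Lemma~\ref{lem:sampling}(i),
\[
|I|L^2/4\le\Delta^2\|X_I\|^2\le C\Delta^2(m+|I|L),
\]
so $|I|\le Cm\Delta^2$. Outside $I$, the clipped and original losses agree. On $I$, the clipped losses are at most $\Lambda$ and the original ones are nonnegative. Therefore
\[
F(f)\ge\tilde F(\theta)-\frac{\Lambda|I|}{n}\ge\tilde F(\hat\theta)+\Big(c-\frac{\Lambda m}{n}\Big)\Delta^2 .
\]
Since $\|f-\hat f\|\le C\Delta$, this proves \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take the least $t$ satisfying \eqref{eq:count}. By Lemma~\ref{lem:kronecker}, $g_\cC$ is almost surely $t$-revealing. Lemma~\ref{lem:global} and \eqref{eq:consistency} give the claims about $\hat f$.

Consider the grid point of Lemma~\ref{lem:start}. In $\Theta(U_0)$, the map $\hat f$ is represented by
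\[
\theta'=\big(\hat f(U_0\,\cdot),\ \hat U(U_0^\T\hat U)^{-1}\big).
\]
This point is within $\Lambda\delta^2$ of $\theta_*$, and its latent vectors have norm at most $2L/3$. So $\tilde F(\theta)=F(f_\theta)$ within distance $1/n$ of $\theta'$, and $\nabla\tilde F(\theta')=0$ by global optimality. The starting point is within $\Lambda\delta^2$ of $\theta'$. By Lemma~\ref{lem:convex}, each gradient step shrinks the distance to $\theta'$ by a factor $1-c/L$, and the iterates stay in $\cB$. The last iterate is within $\epsilon/n$ of $\theta'$, so its objective value is at most $F(\hat f)+C\epsilon^2/n^2$. The returned candidate is at least as good, and \eqref{eq:growth} places it within $\epsilon$ of $\hat f$.
\end{proof}

\section{Hardness at and below the Threshold}

\subsection{Fibers of a Random Link}

In this subsection $k=k_0$, $d\ge3$ is fixed, $r\to\infty$, and $g=g_\cC$ for a standard Gaussian core. Constants depend only on $d$. Put
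\[
K=d-1,\qquad\alpha=r^{-d},\qquad\eta=e^{-\sqrt r},\qquad y_0=\alpha e_1 .
\]
Our goal is to show that every nonzero polynomial of degree at most $K$ with Gaussian mean zero is negative somewhere on the fiber $g^{-1}(y_0)$. We first build a measure near the fiber whose moments are close to Gaussian, and then move to the exact fiber.

Let $\cP_j\subset L^2(\gamma)$ be the polynomials on $\R^s$ of degree at most $j$, with orthogonal projector $\Pi_j$ and reproducing kernel $\cK_j$. We write $\|\cdot\|_q$ for the $L^q$ norm under $\gamma$ or $\gamma\otimes\gamma$, and $\gamma(p)=\int p\,d\gamma$. For $j\le3K$,
\begin{equation}\label{eq:kernelnorm}
\|\cK_j\|_2^2=\int\cK_j(z,z)\,d\gamma(z)=\dim\cP_j\le Cr^j .
\end{equation}

Given $z$, let $\omega$ be obtained by normalizing each block, and let $R(z)=\prod_j|z^{(j)}|^{d/b}$. Then $g(z)=R(z)g(\omega)$. For two points $z,z'$, let $\rho_j$ be the inner product of their $j$th normalized blocks, and put
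\[
\tau=\prod_{j=1}^b\rho_j^{d/b},\qquad u=\frac1b\sum_{j=1}^b\rho_j^2 .
\]
We have $\E g(\omega)g(\omega')^\T=\tau I_k$. The inequality of arithmetic and geometric means gives $\tau^2\le u^d$. It also shows that under $\gamma\otimes\gamma$ the density of $(\rho_1,\dots,\rho_b)$ is at most
\begin{equation}\label{eq:density}
Cr^{b/2}\prod_j(1-\rho_j^2)^{(r-3)/2}\le Cr^{b/2}(1-u)^{b(r-3)/2}.
\end{equation}
In particular, $\|\tau^2\|_4\le Cr^{-d}$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_k)$. Define
\[
a(z)=\frac{\alpha}{\max\{1,R(z)\}},\qquad Z(z)=\frac{\varphi_{\eta^2}\big(g(\omega)-a(z)e_1\big)}{\varphi_{1+\eta^2}\big(a(z)e_1\big)},\qquad d\nu=Z\,d\gamma .
\]
For fixed $z$ we have $\E Z(z)=1$. Let $\PP_z$ be the law of the core reweighted by $Z(z)$. By Bayes' formula, it is the conditional law of the core given $g(\omega)+\eta w=a(z)e_1$, where $w$ is an independent standard Gaussian vector.

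\begin{lem}\label{lem:moments}
With probability $1-o(1)$, all $p,q\in\cP_K$ satisfy
\begin{equation}\label{eq:moments}
|\nu(pq)-\gamma(pq)|\le r^{-1/3}\|p\|_2\|q\|_2,\qquad|\nu(p^3)|\le r^{1/6}\|p\|_2^3 .
\end{equation}
\end{lem}

\begin{proof}
We split off the leading fluctuation of $Z$. Write
\[
Z=1+h+W,\qquad h=\sum_{l=1}^kh_l,\qquad h_l(z)=\tfrac12\big(1-g_l(\omega)^2\big).
\]

\emph{The remainder $W$.} Put $\kappa=\tau/(1+\eta^2)$. The bivariate Gaussian density gives
\[
\E Z(z)Z(z')=(1-\kappa^2)^{-k/2}\exp\left(\frac{2\kappa\beta\beta'-\kappa^2(\beta^2+\beta'^2)}{2(1-\kappa^2)}\right),
\]
where $\beta=a(z)/\sqrt{1+\eta^2}$ and $\beta'=a(z')/\sqrt{1+\eta^2}$. The exponent is always at most $\alpha^2$, and it is $O(\alpha^2)$ in absolute value when $u\le1/4$. Under $\PP_z$, the vector $g(\omega')$ has mean $\kappa a(z)e_1$ and covariance $(1-\kappa\tau)I_k$. Hence
\[
\E Z(z)h(z')=\tfrac12\big(k\kappa\tau-\kappa^2a(z)^2\big),\qquad\E h(z)h(z')=\tfrac k2\tau^2 .
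\]
Since $k(\kappa-\tau)^2\le k\eta^4\le\alpha^2$, the covariance $\Gamma(z,z')=\E W(z)W(z')$ equals
\[
\Gamma=\E Z(z)Z(z')-1-\tfrac k2\kappa^2+O(\alpha^2).
\]

On $\{u\le1/4\}$ we have $\kappa^2\le u^d\le u/16$, and Taylor's formula gives
\[
|\Gamma|\le C(r^2u^{2d}+\alpha^2)\,e^{ku/16}.
\]
Integrating the square against \eqref{eq:density} yields $\|\Gamma\mathbf 1_{u\le1/4}\|_2\le Cr^{2-2d}=Cr^{-2K}$.

On $\{u>1/4\}$ we have $|\Gamma|\le C(1-\kappa^2)^{-k/2}+Cr$. Now $k=b(r-3)+2b+1$, while $1-\kappa^2\ge1-u^2$ and $1-\kappa^2\ge\eta^2/2$. So the product of $(1-\kappa^2)^{-k/2}$ and the density \eqref{eq:density} is at most
\[
Cr^{b/2}\eta^{-2b-1}(1+u)^{-b(r-3)/2}\le e^{-cr}.
\]
The term $Cr$ also has integral at most $e^{-cr}$ over this region. Furthermore, $|\cK_j(z,z')|\le(\cK_j(z,z)\cK_j(z',z'))^{1/2}$. This bound depends only on $|z|$ and $|z'|$, which are independent of the angles. Combining the two regions with \eqref{eq:kernelnorm}, and using $K\ge2$,
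\begin{equation}\label{eq:W}
\E\|\Pi_{3K}W\|_2^2=\iint\Gamma\,\cK_{3K}\,d\gamma\,d\gamma\le Cr^{-2K+3K/2}+Cr^{3K}e^{-cr}\le C/r .
\end{equation}

\emph{The leading term $h$.} For $j\in\{K,2K\}$, consider the independent centered operators
\[
S_l:\cP_K\to\cP_j,\qquad S_lp=\Pi_j(h_lp).
\]
For $\|p\|_2=1$, H\"older's inequality and hypercontractivity give
\[
\E\|S_lp\|_2^2=\tfrac12\iint\tau^2p(z)p(z')\,\cK_j(z,z')\,d\gamma\,d\gamma\le\|\tau^2\|_4\|p\|_4^2\|\cK_j\|_2\le Cr^{j/2-d}.
\]
The same bound holds for $S_l^\T$. So the variance parameter in \eqref{eq:rosenthal} is at most $Cr^{j/2-K}$. This is at most $C/r$ for $j=K$, and at most $C$ for $j=2K$.

Hypercontractivity also gives $\|S_l\|\le C\|\Pi_{K+j}h_l\|_2$, and
\[
\E\|\Pi_{2K}h_l\|_2^2\le\|\tau^2\|_2\|\cK_{2K}\|_2\le C/r,\qquad\E\|\Pi_{3K}h_l\|_2^2\le\E\|h_l\|_2^2=\tfrac12 .
\]
These squared norms are polynomials of degree four in the core. Taking the maximum over $l$ therefore increases their expectations by a factor of at most $C\log^2r$. From \eqref{eq:rosenthal},
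\begin{equation}\label{eq:h}
\E\Big\|\sum_lS_l\Big\|\le\begin{cases}Cr^{-1/2}\log^2r,&j=K,\\ C\log^2r,&j=2K.\end{cases}
\end{equation}

Finally, for $p\in\cP_K$ and $q\in\cP_j$,
\[
|\nu(pq)-\gamma(pq)|\le\Big(\Big\|\sum_lS_l\Big\|+C\|\Pi_{3K}W\|_2\Big)\|p\|_2\|q\|_2 .
\]
Apply Markov's inequality to \eqref{eq:W} and \eqref{eq:h}. The case $j=K$ gives the first claim. The case $j=2K$ with $q=p^2$ gives the second.
\end{proof}

Call $\zeta$ a \emph{regular solution} if $g(\zeta)=y_0$ and $Dg(\zeta)$ is surjective. Call $z$ \emph{good} if $|z|\le br$ and some regular solution lies within distance $\sqrt\eta$ of $z$. Let $\nu'$ be the restriction of $\nu$ to the good points.

\begin{lem}\label{lem:good}
With probability $1-o(1)$, the bounds \eqref{eq:moments} hold for $\nu'$, with their right sides doubled.
\end{lem}

\begin{proof}
Fix $z$ with all block norms in $[1,r]$. The other points have Gaussian measure at most $e^{-cr}$. We show that $z$ is good with high probability under $\PP_z$.

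Under this law, $g(\omega)$ has mean $a(z)e_1/(1+\eta^2)$ and covariance at most $\eta^2I$. The core has mean of norm at most one and covariance at most the identity. Since $R(z)a(z)=\alpha$, outside an event of probability $e^{-cr}$ we have
\[
|g(z)-y_0|\le r^{C}\eta,\qquad\|\cC\|_F\le r^C .
\]
In particular, the first and second derivatives of $g$ are at most $r^C$ within distance one of $z$.

Let $E\subseteq\R^s$ be spanned by the radial direction of the first block and by the $b(r-1)=k-1$ directions orthogonal to $z^{(j)}$ within each block $j$. Let $D$ be the square matrix of $Dg(z)$ on $E$. By homogeneity, its radial column is a multiple of $g(z)$. Its other columns are Gaussian, independent of each other and of $g(\omega)$; to see this, rotate every block of $\omega$ to $e_1$, after which they involve disjoint entries of $\cC$. Their law is therefore unchanged under $\PP_z$. After scaling its columns by factors between $r^{-C}$ and $r^C$, the matrix $D$ becomes $[\,g(z)/\alpha,\ G\,]$, where $G$ is a standard Gaussian $k\times(k-1)$ matrix.

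This matrix is within $r^C\eta$ of $[\,e_1,\ G\,]$, which is block triangular with a square Gaussian block $G'$. The distance from a column of $G'$ to the span of the others is distributed as $|\mathcal N(0,1)|$. So the smallest singular value of $G'$ is at least $\eta^{1/4}$, except with probability $r^C\eta^{1/4}$. In that case $\|D^{-1}\|\le r^C\eta^{-1/4}$.

Consider the map $v\mapsto v-D^{-1}(g(z+v)-y_0)$ on the ball of radius $\sqrt\eta$ in $E$. It moves the origin by at most $r^C\eta^{3/4}$, and its derivative has norm at most $r^C\eta^{1/4}$. For large $r$ it is a contraction of the ball. Its fixed point $v$ gives a solution $z+v$, at which $Dg$ is invertible on $E$. Hence $\PP_z(z\text{ is not good})\le e^{-c\sqrt r}$.

By Fubini's theorem and the Cauchy--Schwarz inequality, and since $\int\cK_K(z,z)^3d\gamma\le r^C$,
\[
\E\int\cK_K(z,z)^{3/2}\,d(\nu-\nu')=\int\cK_K(z,z)^{3/2}\,\PP_z(z\text{ is not good})\,d\gamma(z)\le r^Ce^{-c\sqrt r}.
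\]
The integral on the left is thus at most $1/r$ with probability $1-o(1)$. Every $p\in\cP_K$ satisfies $|p(z)|\le\|p\|_2\,\cK_K(z,z)^{1/2}$, and $\cK_K(z,z)\ge1$. The claim follows from Lemma~\ref{lem:moments}.
\end{proof}

\begin{prop}\label{prop:cubature}
With probability $1-o(1)$ over the core, there is a distribution $\pi$ on $\R^s$, with bounded support and bounded density, such that for $z\sim\pi$
\begin{equation}\label{eq:match}
\E[p(z)\mid g(z)]=\gamma(p)\qquad\text{for all }p\in\cP_{d-1}.
\end{equation}
Moreover, $g(z)$ has a density on $\R^k$.
\end{prop}

\begin{proof}
Work on the event of Lemma~\ref{lem:good}. Let $p\in\cP_K$ satisfy $\gamma(p)=0$ and $\|p\|_2=1$. If $\bar p=p+1/r$ were nonnegative at every good point, the Cauchy--Schwarz inequality would give
\[
\tfrac14\le\nu'(\bar p^2)^2\le\nu'(\bar p)\,\nu'(\bar p^3)\le Cr^{-1/3}r^{1/6},
\]
which is false for large $r$. So $p(z)<-1/r$ at some good $z$. On the ball of radius $br+1$, the polynomial $p$ is $r^C$-Lipschitz. Since $r^C\sqrt\eta<1/r$, it follows that $p$ is negative at a regular solution.

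These polynomials $p$ form a compact set. So there are finitely many regular solutions $\zeta_1,\dots,\zeta_M$ such that each $p$ is negative at one of them. Let $\Psi(z)$ list a basis of the centered polynomials in $\cP_K$. By the separation theorem, the origin is in the interior of the convex hull of $\Psi(\zeta_1),\dots,\Psi(\zeta_M)$.

Since $Dg(\zeta_j)$ is surjective, there are diffeomorphisms $(v,w)\mapsto\zeta_j(v,w)$, defined near $(y_0,0)\in\R^k\times\R^{s-k}$, with
\[
\zeta_j(y_0,0)=\zeta_j,\qquad g(\zeta_j(v,w))=v .
\]
On a small closed ball $\Omega$ around $(y_0,0)$, the origin remains in the convex hull of the vectors $\Psi(\zeta_j(v,w))$. Choose convex weights $c_j(v,w)$ representing it, measurably; for instance, take those of least Euclidean norm. Draw $(v,w)$ uniformly from $\Omega$, draw $j$ with probability $c_j(v,w)$, and set $z=\zeta_j(v,w)$. Then $g(z)=v$ and $\E[\Psi(z)\mid v,w]=0$. The law of $z$ is dominated by a finite sum of diffeomorphic images of the uniform measure on $\Omega$, so it has bounded support and density.
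\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $k<k_0$, append independent Gaussian slices to the core. Apply Proposition~\ref{prop:cubature}, and then discard the added responses. Property \eqref{eq:match} survives. From now on $\cC,\pi,\sigma$ are fixed, and constants may depend on them.

The density of $\pi$ is at most a constant times the Gaussian density. The same then holds for the law of $x$ in \eqref{eq:planted}, which gives $B$-regularity. Isotropy follows from \eqref{eq:match}, since $d-1\ge2$.

Let $w(\cdot,y)$ be the density of $z$ given $y$, relative to $\gamma$. As $g(z)$ is bounded and the noise is Gaussian, $w(z,y)\le Ce^{C|y|}$. So $w$ is square integrable when $z\sim\gamma$ is independent of $y$. The likelihood ratio of one sample under $\PP_U$, relative to the null law, is $1+w_U$, where $w_U(x,y)=w(U^\T x,y)-1$. By \eqref{eq:match} and the independence of the noise, $w(\cdot,y)-1$ has no Hermite components of degree below $d$. If $H_j(y)$ are its normalized Hermite coefficient tensors, then under the null law
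\[
|\langle w_U,w_{U'}\rangle|=\Big|\E_y\sum_{j\ge d}\big\langle H_j(y),(U^\T U')^{\otimes j}H_j(y)\big\rangle\Big|\le C\|U^\T U'\|^d .
\]
For independent uniform frames, the $s^2$ entries of $U^\T U'$ have sub-Gaussian norm $O(m^{-1/2})$. Hence, for every integer $q\ge1$,
\begin{equation}\label{eq:overlap}
\big\|\E_Uw_U^{\otimes q}\big\|_2^2=\E_{U,U'}\langle w_U,w_{U'}\rangle^q\le(Cq/m)^{dq/2}.
\end{equation}

\emph{Low-degree tests.} The likelihood ratio of $n$ samples is $\sum_{I\subseteq\{1,\dots,n\}}\E_U\prod_{i\in I}w_U(x_i,y_i)$. For each $y$, the function $w_U$ has mean zero in $x$. So the terms of this sum are orthogonal, and those with $|I|>D$ are orthogonal to every test of degree $D$. For $D\le m^{\epsilon/d}$, the squared advantage is therefore at most
\[
\sum_{q=1}^Dn^q(Cq/m)^{dq/2}\le\sum_{q\ge1}(Cm^{-\epsilon/2})^q=o(1).
\]

\emph{Statistical queries.} Let a query $\psi$ have mean $p_0$ under the null law and mean $p_U$ under $\PP_U$. Put $\Delta_U=p_U-p_0=\langle w_U,\psi-p_0\rangle$, and let $q$ be the least even integer with $q\ge m^{\epsilon/d}$. By the Cauchy--Schwarz inequality and \eqref{eq:overlap},
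\[
\E_U\Delta_U^q\le\big(p_0(1-p_0)\big)^{q/2}(Cq/m)^{dq/4}.
\]
So $2n\Delta_U^2\le p_0(1-p_0)$, except with probability $(Cm^{-\epsilon/2})^{q/2}\le e^{-2q}$ over $U$. Since $p_0(1-p_0)\le p_U(1-p_U)+|\Delta_U|$, this inequality makes $p_0$ a valid answer of $\mathrm{VSTAT}(n)$ under $\PP_U$. Take a union bound over the at most $e^q$ queries that the algorithm makes when it receives the null means. With probability $1-e^{-q}$, the oracle can give the same answers under both laws.
\end{proof}

\section{Conclusions}

This paper located a computational threshold for HORRR in the number of responses. With more than $k_0$ responses, the hidden subspace is encoded by linear identities that do not depend on the distribution of the features. A spectral step and gradient descent then reach the global least squares solution from nearly linearly many samples, in every degree. With at most $k_0$ responses and large rank, a typical core admits feature distributions that hide the subspace from all moments of order below $d$, and low-degree and statistical query methods need about $m^{d/2}$ samples. These distributions depend on the hidden subspace, so the lower bound is consistent with the positive results for Gaussian features.

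Several questions remain. We have not bounded the spectral gap in Lemma~\ref{lem:kernel} in terms of $r$, and just above the threshold the degree $t$ is large, so the algorithm is most plausible in practice when there are many responses. For separate factors we solve the semi-symmetric problem of rank $dr$, and do not compute the optimum over the smaller Tucker manifold. Finally, we do not know whether Riemannian optimization from a random start benefits from the same threshold.

\appendix
\section{Proof of the Sampling Estimates}\label{app}

This appendix proves Lemma~\ref{lem:sampling}.

\paragraph{Equivalence of norms.}
Let $\|h\|=1$. Write $h(x)=h_0(V^\T x)$, where $V$ has a bounded number of orthonormal columns and $\|h_0\|=1$. The upper bound in \eqref{eq:norms} follows from the sub-Gaussian tails. With probability at least $3/4$, the vector $V^\T x$ lies in a ball of constant radius. The volume of the part of this ball where $|h_0|<c$ tends to zero with $c$. The convergence is uniform in $h_0$, because these maps form a compact set and each has a zero set of measure zero. Since $V^\T x$ has bounded density, some $c_0>0$ satisfies
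\begin{equation}\label{eq:smallball}
\Pr\big(|h(x)|\ge c_0\big)\ge\tfrac12
\end{equation}
for all such $h$. This gives the lower bound.

\paragraph{Part (i).}
The bounds on $U_*^\T x_i$ and $\xi_i$ follow from a union bound. Bernstein's inequality on a $1/4$-net of the unit sphere gives $\|X_I\|^2\le C(m+|I|+v)$ with probability at least $1-2e^{-v}$. For the full matrix take $v=n$. For a nonempty $I$ take $v=4|I|L$, and sum over the at most $n^{|I|}$ sets of each size.

\paragraph{Part (ii).}
Truncate each summand to the event that $|U_*^\T x|+|\xi|\le C\sqrt L$ and $|x|^2\le CmL$. For large $C$ this event fails with probability at most $n^{-10}$. By the Cauchy--Schwarz inequality, truncation changes the expectation by $O(n^{-4})$. The truncated summands have norm at most $\Lambda m$, and their second moments have norm at most $\Lambda m$. The matrix Bernstein inequality bounds the deviation by $\Lambda\sqrt{m/n}\le\Lambda\delta^2$.

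\paragraph{Part (iii).}
The maps $h$ have the form $g(U^\T x)$ with $U\in\R^{m\times2s}$. For fixed $x$, the value $h(x)$ is a polynomial of bounded degree in the $O(m)$ parameters $(g,U)$. By Warren's bound, the sets $\{x:|h(x)|^2\ge c_0^2\}$ have VC dimension $O(m)$. By \eqref{eq:smallball} and the VC inequality, with probability $1-e^{-cn}$ every $h$ of unit norm has $|h(x_i)|\ge c_0$ for at least $n/4$ indices. This proves the first inequality.

For the second, condition on $X$ and consider the matrices $[h(x_1),\dots,h(x_n)]$ of Frobenius norm one. Compare each of their $kn$ entries with a grid of mesh $n^{-2}$ in $[-1,1]$. By Warren's bound there are at most $n^{Cm}$ sign patterns. Two matrices with the same pattern differ by at most $1/n$ in Frobenius norm, so the set has a $1/n$-net of size $n^{Cm}$. The inner product of the noise matrix with a fixed unit matrix has sub-Gaussian norm at most $C$. A union bound shows that it is at most $C\sqrt{mL}$ on the whole net, with probability $1-n^{-2}$. By (i) the noise matrix has Frobenius norm at most $C\sqrt{nL}$, so passing from the net to the whole set adds at most one. Homogeneity in $h$ completes the proof. \qed

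\end{document}
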